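\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\osc}{osc}

\title{Exact Roundoff Floor, Persistent Waves, and Permanent Coarse Memory
in Correctly Rounded Upwind Advection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In exact arithmetic, the periodic first-order upwind scheme with Courant
number $0<\lambda<1$ flattens every state. Polemitis, Christakis, and Drikakis
showed that, under bounded perturbations, the decay continues to a floor of
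order at most $N^2$ times the error per step, where $N$ is the number of cells.
We determine how far this bound can be improved when the perturbation is actual
rounding. Each update is rounded once, to nearest with ties to even, on equally
spaced numbers, as in fixed-point arithmetic or within one floating-point
binade. For each fixed $\lambda\ne1/2$, the largest oscillation that survives
forever is of order $N$ units in the last place. For $\lambda=1/2$ and $N\ge3$
it is exactly $2\lfloor(N^2+4)/12\rfloor$ units, and every solution becomes a
travelling wave in finitely many steps. This worst case is also the typical
outcome. If a datum has a nonzero first Fourier coefficient and its mean is
neither zero nor a signed power of two, then in all sufficiently high
precisions it ends within $O(N)$ units of a translate of one piecewise
parabolic wave of oscillation $N^2/6$. For $P$ parent cells of $r$ cells each,
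exact prediction of the parent averages of the surviving waves requires at
least $2.18(P-1)r-O(P\log N)$ additional bits.
\end{abstract}

\section{Introduction}\label{sec:intro}

A dissipative scheme is expected to forget its initial data. For coarse
finite-volume prediction this is useful, because subcell structure that affects
the coarse averages at early times should eventually cease to matter.
Polemitis, Christakis, and Drikakis \cite{PCD} quantified this erasure for the
periodic upwind scheme
\[
 u_i^{n+1}=(1-\lambda)u_i^n+\lambda u_{i-1}^n,
 \qquad i\in\Z/N\Z,\qquad 0<\lambda<1 .
\]
Their Theorem~3 allows at each step a perturbation whose nonconstant part has
Euclidean norm at most $\eta$. It bounds the nonconstant part of the solution,
in the limit $n\to\infty$, by
\begin{equation}\label{eq:pcd}
 \frac{\eta}{1-\rho_N}\sim\frac{\eta N^2}{2\pi^2\lambda(1-\lambda)},
 \qquad
 \rho_N^2=1-4\lambda(1-\lambda)\sin^2\frac{\pi}{N}.
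\end{equation}
They do not analyze a specific arithmetic, but their double-precision runs at
$\lambda=1/2$ end on a plateau. Can rounding produce a floor as large as
\eqref{eq:pcd}?

This would require the rounding errors to remain aligned with the longest waves
on the grid forever. A small example shows how such an alignment can arise. Take
$\lambda=1/2$ and $N=3$, and round to the nearest integer with ties to even. Then
\[
 (0,1,2)\longmapsto(1,0,2)\longmapsto(2,0,1).
\]
After two steps the state has moved by one cell and has lost nothing. We show
that waves of this kind reach height $N^2/6$, that generic data in high
precision end on a wave of nearly that height, and that no other Courant number
permits a quadratic floor.

\subsection{Contributions}

We study the correctly rounded update with ties to even and $N\ge3$. Values are
equally spaced, and the spacing is called one ulp. The exception is
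Corollary~\ref{cor:float}, whose data may occupy several binades. The
\emph{floor} is the largest difference between maximum and minimum that a
solution can retain for all time.

\begin{enumerate}
\item For fixed $\lambda\ne1/2$, the floor is of order $N$ ulps
(Theorem~\ref{thm:linear}). Thus \eqref{eq:pcd} can be improved by exactly one
power of $N$.

\item For $\lambda=1/2$, we classify the states that persist and prove that the
floor equals
\[
 2\left\lfloor\frac{N^2+4}{12}\right\rfloor
\]
ulps (Theorem~\ref{thm:floor}).

\item For $\lambda=1/2$, a profile whose second derivative is at most
$\frac83(1-\delta)$ ulps per squared cell width in absolute value is transported
for all time with an error of $O(1/\delta)$ ulps (Theorem~\ref{thm:transport}).
The constant $8/3$ is sharp.

\item For $\lambda=1/2$, every sufficiently steep state with a single hump ends
within $2N/3+22$ ulps of the floor, and its final shape is determined to within
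$O(N)$ ulps, up to translations (Theorem~\ref{thm:generic}). The same holds for
almost every real datum once the precision is high enough
(Corollary~\ref{cor:float}).

\item For $\lambda=1/2$, the persistent states carry $2.182\ldots$ bits per cell
as $N\to\infty$. Up to logarithmic terms, all but at most one parent's share of
these bits is needed to predict the exact parent averages
(Theorem~\ref{thm:bits}).
\end{enumerate}

\subsection{Relation to rounding-error analysis and quantized averaging}

Bounds of the form $\eta/(1-\rho)$ for perturbed contractions are classical
\cite{Descloux,Higham}. For the upwind scheme, Ben Salem-Knapp, Boldo, and Weens
\cite{BBW} prove a floating-point error bound that is roughly proportional to
the number of steps. Croci and Giles \cite{CG} show that round-to-nearest causes
stagnation and systematic error growth for the heat equation, and Barad
\cite{Barad} studies the failure of rounding errors to cancel in
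single-precision time integration. It is therefore well known that rounding
errors can accumulate coherently. To our knowledge, the exact floor, its
exceptional order at $\lambda=1/2$, and its attainment by generic data are new.

Rounded averaging also appears in distributed computing. Rounding in a fixed
direction leads to exact consensus \cite{NOOT,IbaTanton}, and suitable
conservative rounding rules balance integer loads up to a discrepancy of the
order of the degree of the graph \cite{BKKMU}. Remark~\ref{rem:ties} and
Proposition~\ref{prop:flux} are versions of these facts, included for
comparison.

Two tools are borrowed. Lemma~\ref{lem:period} is an instance of the period-two
theorem for symmetric threshold networks \cite{GO}, proved by the energy method
of \cite{GFP}. Lemma~\ref{lem:alt} is a form of the Sturm principle that
diffusion creates no sign changes \cite{MSW,Matano}. We give proofs of both.

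\paragraph{Organization.}
Section~\ref{sec:model} defines the rounded scheme, and
Section~\ref{sec:linear} treats $\lambda\ne1/2$. For $\lambda=1/2$,
Section~\ref{sec:floor} computes the floor, Section~\ref{sec:transport} proves
the transport estimate, Section~\ref{sec:generic} proves generic attainment, and
Section~\ref{sec:memory} turns to coarse prediction.
Section~\ref{sec:examples} gives examples. Sections~\ref{sec:discussion}
and~\ref{sec:conclusions} contain the discussion and conclusions.

\section{Rounded periodic upwind scheme}\label{sec:model}

Let $\rd:\R\to\Z$ be rounding to the nearest integer, with ties to the even
integer. For $N\ge3$ and $0<\lambda<1$, define $F_\lambda:\Z^N\to\Z^N$ by
\begin{equation}\label{eq:scheme}
 (F_\lambda u)_i=\rd\bigl((1-\lambda)u_i+\lambda u_{i-1}\bigr).
\end{equation}
Vectors are extended $N$-periodically. We write $u^n=F_\lambda^nu$,
$(Su)_i=u_{i-1}$, and $\osc u=\max_iu_i-\min_iu_i$.

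This model describes the default rounding of \cite{IEEE} exactly within one
binade. With $p\ge3$ significant bits, the floating-point numbers in
$[2^e,2^{e+1}]$ are the multiples of $2^{e+1-p}$, and ties go to even multiples.
Assume that there is no underflow or overflow. The difference $u_{i-1}-u_i$ is
then exact, so a fused multiply-add evaluates \eqref{eq:scheme} for every
representable $\lambda$. At $\lambda=1/2$ no fused operation is needed. Halving
is exact, and each of the expressions
\[
 (u_i+u_{i-1})/2,\qquad 0.5\,u_i+0.5\,u_{i-1},\qquad u_i-0.5\,(u_i-u_{i-1})
\]
returns \eqref{eq:scheme}.

The function $\rd$ is nondecreasing and odd, and $\rd(x+2)=\rd(x)+2$. Hence
$F_\lambda$ preserves order and commutes with $S$, with negation, and with the
addition of even constants. It also fixes constant states, so the maximum of a
solution cannot increase and its minimum cannot decrease. Every orbit is
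therefore finite and eventually periodic.

Call a state \emph{persistent} if it lies on a periodic orbit. The maximum and
minimum are constant along such an orbit. Define the final oscillation and the
floor by
\[
 \omega_\lambda(u)=\lim_{n\to\infty}\osc u^n,
 \qquad
 \Omega_N(\lambda)=\sup_{u\in\Z^N}\omega_\lambda(u).
\]
Thus $\Omega_N(\lambda)$ is the supremum of $\osc u$ over persistent states. All
constants implied by $O(\cdot)$ are absolute.

\section{Stagnation away from Courant number one half}\label{sec:linear}

Put $\mu=\min\{\lambda,1-\lambda\}$. When one of the two weights dominates, the
computed solution eventually moves by either zero cells or one cell per step.

\begin{theorem}[Linear floor]\label{thm:linear}
Every persistent state satisfies $F_\lambda u=u$ if $\lambda<1/2$, and
$F_\lambda u=Su$ if $\lambda>1/2$. In both cases,
\[
 \left(\left\lceil\frac1{2\mu}\right\rceil-1\right)
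 \left\lfloor\frac N2\right\rfloor
 \le\Omega_N(\lambda)\le
 \left\lfloor\frac1{2\mu}\right\rfloor\left\lfloor\frac N2\right\rfloor .
\]
\end{theorem}

\begin{proof}
Let $\lambda<1/2$. The update has the following property.
\begin{itemize}
\item[$(*)$] The new value in cell $i$ lies between $u_i$ and $u_{i-1}$, and it
equals $u_{i-1}$ only if $u_i=u_{i-1}$.
\end{itemize}
Indeed, if $u_i\ne u_{i-1}$, the unrounded value is at distance at least
$1-\lambda>1/2$ from $u_{i-1}$.

Consider a periodic orbit with maximum $M$. By $(*)$, a cell below $M$ never
reaches $M$. The set of maximal cells can only shrink, so it is constant, and
some cell is constant in time. If cell $i-1$ is constant in time, then by $(*)$
cell $i$ is monotone in time. It is also periodic, so it is constant. Induction
around the circle gives $F_\lambda u=u$.

A fixed point satisfies $\mu|u_i-u_{i-1}|\le1/2$ for every $i$. Any two cells
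are at most $\lfloor N/2\rfloor$ steps apart, which proves the upper bound. For
the lower bound put $k=\lceil1/(2\mu)\rceil-1$. Since $\mu k<1/2$, the state
$u_i=k\min\{i,N-i\}$, $0\le i<N$, is fixed.

If $\lambda>1/2$, then
$(S^{-1}F_\lambda u)_i=\rd((1-\mu)u_i+\mu u_{i+1})$. This map is the mirror
image of $F_\mu$. It has the same persistent states as $F_\lambda$, because $S$
commutes with $F_\lambda$ and $S^N=I$.
\end{proof}

\begin{remark}[Evaluation without a fused operation]\label{rem:fma}
Let $\lambda\ne1/2$ be representable, and evaluate $u_i+\lambda d$, with
$d=u_{i-1}-u_i$, in one binade using a separately rounded product $t$. In ulps,
$|t-\lambda d|\le1/4$. If $\lambda<1/2$, then $t$ lies between $0$ and $d/2$, and
$|t|<1/2$ when $|d|=1$. Hence $(*)$ still holds. If $\lambda>1/2$, the same
statements hold for $d-t$ and give the mirror image of $(*)$. The proof above
yields $\mu|d|\le3/4$ on persistent states, so the floor is at most $3N/(8\mu)$.
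\end{remark}

For comparison, the dependence on $N$ disappears if each interface flux is
rounded to a whole number of ulps and the conservative update is then exact.

\begin{proposition}[Rounded fluxes]\label{prop:flux}
Let $0<\lambda<1$ and $f(k)=\rd(\lambda k)$. Every integer solution of
$u_i^{n+1}=u_i^n-f(u_i^n)+f(u_{i-1}^n)$ satisfies $\osc u^n\le1/\mu$ for all
large $n$.
\end{proposition}

\begin{proof}
Let $u$ have minimum $m$ and maximum $M$. For $m<k\le M$, put
$E_k=\{i:u_i\ge k\}$ and $\epsilon_k=f(k)-f(k-1)\in\{0,1\}$. The next state is
$u'=m+\sum_k\mathbf 1_{E_k+\epsilon_k}$. Its values lie in $[m,M]$, so orbits are
eventually periodic. Moreover,
\[
 \sum_i(u_i'-m)^2=\sum_{k,l}\bigl|(E_k+\epsilon_k)\cap(E_l+\epsilon_l)\bigr|
 \le\sum_{k,l}\min\{|E_k|,|E_l|\}=\sum_i(u_i-m)^2 .
\]
On a periodic orbit equality holds at each step, so the shifted sets are nested
and are the level sets of the next state. Thus
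$E_{k+1}+n\epsilon_{k+1}\subset E_k+n\epsilon_k$ for all $n\ge0$ and $m<k<M$.
These sets are nonempty and proper, which forces $\epsilon_{k+1}=\epsilon_k$.
Hence $f(M)-f(m)$ is $0$ or $M-m$. It differs from $\lambda(M-m)$ by at most $1$,
so $\mu(M-m)\le1$.
\end{proof}

\section{Exact floor at Courant number one half}\label{sec:floor}

In Sections~\ref{sec:floor}--\ref{sec:memory} we take $\lambda=1/2$ and write
$F=F_{1/2}$ and $\omega=\omega_{1/2}$. We follow the exact characteristics and
measure distance in half cells by setting
\[
 U^n(2i-n)=u_i^n .
\]
The function $U^n$ is defined on the integers $y\equiv n\pmod2$, has period
$2N$, and satisfies
\begin{equation}\label{eq:moving}
 U^{n+1}(y)=\rd\left(\frac{U^n(y-1)+U^n(y+1)}2\right).
\end{equation}
A \emph{wave profile} is a function $W:\Z\to\Z$, not necessarily periodic, with
\begin{equation}\label{eq:profile}
 W(y)=\rd\left(\frac{W(y-1)+W(y+1)}2\right),\qquad y\in\Z .
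\end{equation}
Translation, reflection, negation, and addition of an even constant preserve
\eqref{eq:profile}. Since $\rd$ is nondecreasing, $U^0\le W$ implies $U^n\le W$
for all $n$, at the sites where $U^n$ is defined.

\begin{lemma}[Persistent states are travelling waves]\label{lem:period}
Every solution satisfies $u^{n+2}=Su^n$ for all large $n$. The formula
$u_i^n=W(2i-n)$ gives a bijection between $2N$-periodic wave profiles and
solutions that start from a persistent state.
\end{lemma}

\begin{proof}
Together, $U^n$ and $U^{n+1}$ define a function $V_n$ on $\Z/2N\Z$. Put
\[
 J_n=\sum_y\bigl(V_n(y+1)-V_n(y)\bigr)^2+\#\{y:V_n(y)\text{ is odd}\}.
\]
If the neighbors of a site have values $a$ and $b$, the terms that depend on its
value $k$ are, up to a constant,
\[
 2\left(k-\frac{a+b}2\right)^2+\mathbf 1_{k\text{ odd}} .
\]
The unique integer minimizer is $k=\rd((a+b)/2)$. Passing from $V_n$ to
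$V_{n+1}$ performs this minimization at every site of one parity. Hence
$J_{n+1}<J_n$ unless $U^{n+2}=U^n$. Since $J_n$ is a nonnegative integer,
$U^{n+2}=U^n$ for all large $n$, which means $u^{n+2}=Su^n$.

A persistent state recurs at arbitrarily late times, so it satisfies $F^2u=Su$,
and then $V_0$ is a wave profile. Conversely, a $2N$-periodic wave profile gives
a solution with $F^2u=Su$, and hence $F^{2N}u=u$.
\end{proof}

The \emph{slope} of the edge $\{y-1,y\}$ is $W(y)-W(y-1)$, and an edge of slope
zero is \emph{flat}. The \emph{block} with letter $s\in\Z$ consists of one edge
of slope $s$ if $s$ is even, and of two edges of slope $s$ if $s$ is odd. A
\emph{word} is a sequence of letters in which neighbors differ by at most one.
Its \emph{length} is the number of its edges, and its \emph{rise} is the sum of
their slopes.

\begin{lemma}[Classification of wave profiles]\label{lem:words}
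The wave profiles are the affine functions with only odd values and the
functions obtained by concatenating the blocks of a two-sided infinite word,
starting from an even value. In a nonconstant periodic wave profile:
\begin{enumerate}
\item[(a)] the maximum and the minimum are even, and each is attained on a flat
edge;
\item[(b)] the $j$th edge on either side of a flat edge has absolute slope at
most $\sigma_j=\lfloor(2j+1)/3\rfloor$.
\end{enumerate}
\end{lemma}

\begin{proof}
Equation \eqref{eq:profile} says that the slope changes by at most one at a site
with an even value, and does not change at a site with an odd value. If two
adjacent values are odd, their even slope propagates in both directions, and $W$
is affine with only odd values. Otherwise odd values are isolated, and the sites
with even values cut $\Z$ into the blocks of a word. Conversely, each block has
even rise, and its interior site, if there is one, has no change of slope. Every
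word therefore gives a wave profile.

At an extremum, one adjacent slope is nonnegative and the other is nonpositive.
They differ by at most one, so one of them vanishes. A flat edge is a block, so
its values are even. This proves (a).

Between a flat edge and an edge of absolute slope $s\ge1$ there are blocks with
absolute letters $1,\ldots,s-1$. At least half of these numbers are odd, so the
blocks occupy at least $3(s-1)/2$ edges. Thus $j-1\ge3(s-1)/2$, which is (b).
\end{proof}

The word $(\ldots,-2,-1,0,1,2,\ldots)$ gives the wave profile
\begin{equation}\label{eq:parabola}
 \Pi(y)=\left\lfloor\frac{y^2+y+1}3\right\rfloor,
 \qquad
 0\le\Pi(y)-\frac{y(y+1)}3\le\frac13 .
\end{equation}
Indeed, checking the three residues modulo $3$ gives these inequalities and
$\Pi(j)-\Pi(j-1)=\sigma_j$ for all $j\in\Z$. The slopes
$\sigma_0,\sigma_1,\ldots$ are $0,1,1,2,3,3,4,\ldots$, and $\Pi(-1-y)=\Pi(y)$.

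\begin{theorem}[Exact quadratic floor]\label{thm:floor}
For every $N\ge3$,
\[
 \Omega_N(1/2)=2\left\lfloor\frac{N^2+4}{12}\right\rfloor .
\]
\end{theorem}

\begin{proof}
Let $W$ be a nonconstant $2N$-periodic wave profile. A flat edge contains a site
of each parity, so by Lemma~\ref{lem:words}(a) the corresponding state has
oscillation $\osc W$. Choose one flat edge at the minimum and one at the maximum.
Let the second be the $k$th edge from the first, in either direction around the
circle. Lemma~\ref{lem:words}(b) and \eqref{eq:parabola} give
\begin{equation}\label{eq:arc}
 \osc W\le\sum_{j=1}^{k-1}\sigma_{\min\{j,k-j\}}
 =\Pi\left(\left\lfloor\frac k2\right\rfloor\right)
 +\Pi\left(\left\lfloor\frac{k-1}2\right\rfloor\right)
 \le\frac{k^2+4}6 .
\end{equation}
In one of the two directions $k\le N$. Since $\osc W$ is even, the upper bound
follows.

For attainment write $N=6m+j$ with $0\le j\le5$. Consider the word
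\[
 (0,1,\ldots,2m-1),\quad\tau_j,\quad(2m,2m-1,\ldots,1),
\]
whose outer parts are empty if $m=0$. The outer parts have total length $6m$ and
total rise $\Pi(3m-1)+\Pi(3m)=6m^2$. With $s=2m$, the middle part is
\[
\begin{array}{c|cccccc}
 j&0&1&2&3&4&5\\ \hline
 \tau_j&\text{empty}&(s)&(s,s)&(s,s+1)&(s,s,s+1)&(s,s+1,s+1)\\
 \text{rise}&0&s&2s&3s+2&4s+2&5s+4
\end{array}
\]
and has length $j$. The whole word has length $N$ and rise
\[
 6m^2+2mj+2\left\lfloor\frac{j^2+4}{12}\right\rfloor
 =2\left\lfloor\frac{N^2+4}{12}\right\rfloor .
\]
It begins with $0$ and ends with $1$. Following it by its negative and repeating
gives a $2N$-periodic wave profile with the required oscillation.
\end{proof}

\begin{corollary}[Final height of a step]\label{cor:step}
Let $N$ be even, and let $c$ and $\alpha\ge0$ be even integers. If
$u_i=c+\alpha$ for $0\le i<N/2$ and $u_i=c-\alpha$ for $N/2\le i<N$, then
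\[
 \omega(u)=\min\left\{2\alpha,\;
 4\left\lfloor\frac{N(N-2)}{24}\right\rfloor\right\}.
\]
\end{corollary}

\begin{proof}
Take $c=0$ and shift the coordinate $y$ by one, so that the jumps lie at $y=0$
and $y=N$. Then $U^n(-y)=-U^n(y)$ for all $n$. In particular, $U^n$ vanishes at
$0$ and $N$ whenever it is defined there. By induction,
$0\le U^n\le\alpha$ on $[0,N]$. If $M$ is the maximum of the final wave profile,
then $\omega(u)=2M$ and $M\le\alpha$.

If $M>0$, a flat edge at height $M$ is separated from $0$ or $N$ by at most
$N/2-1$ edges. Lemma~\ref{lem:words} gives
\[
 M\le M_*:=2\left\lfloor\frac{\Pi(N/2-1)}2\right\rfloor
 =2\left\lfloor\frac{N(N-2)}{24}\right\rfloor .
\]
Conversely, $V(y)=\min\{\alpha,M_*\}-\Pi(y-N/2)$ is a wave profile with
$V\le\alpha$, $V(0)\le0$, and $V(N)\le0$. By induction, $U^n\ge V$ on $[0,N]$.
Hence $M\ge\min\{\alpha,M_*\}$.
\end{proof}

\begin{remark}[The tie rule]\label{rem:ties}
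If ties are rounded upward, a new value equals the old minimum only when both of
its inputs do. The set of minimal cells then shrinks strictly unless the state
is constant, so the floor at $\lambda=1/2$ is zero. The quadratic floor is
caused by the rule that sends ties to even values.
\end{remark}

\section{Transport without numerical diffusion}\label{sec:transport}

Translates of $\Pi$ and $-\Pi$ confine a solution of small curvature from both
sides.

\begin{theorem}[Uniform-in-time transport]\label{thm:transport}
Let $0<\delta\le1$. Let $g:\R\to\R$ have period $N$ and a Lipschitz derivative,
with $|g''|\le\frac83(1-\delta)$ almost everywhere. If $u_i=\rd(g(i))$, then
\[
 \bigl|u_i^n-g(i-n/2)\bigr|<\frac73+\frac1{12\delta}
 \qquad\text{for all $i$ and all $n\ge0$.}
\]
\end{theorem}

\begin{proof}
Put $G(y)=g(y/2)$ and $Q(y)=y(y+1)/3$, and fix $y_0\in\Z$. The values of $Q'$ at
the integers have spacing $2/3$. We can therefore choose $b\in\Z$ so that
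$h(y)=Q(y-b)-G(y)$ satisfies $|h'(y_0)|\le1/3$. Since $h''\ge2\delta/3$,
\[
 h(y)\ge h(y_0)-\frac{|y-y_0|}3+\frac{\delta(y-y_0)^2}3
 \ge h(y_0)-\frac1{12\delta}.
\]
Let $c$ be the least even integer with $c\ge1/(12\delta)-h(y_0)$, and put
$B(y)=\Pi(y-b)+c$. By \eqref{eq:parabola}, $B\ge G$ on $\Z$. Since $B$ is integer
valued, $B\ge U^0$. Since $B$ is a wave profile, $B\ge U^n$ for all $n$. For
$n\equiv y_0\pmod2$ it follows that
\[
 U^n(y_0)-G(y_0)\le h(y_0)+c+\frac13<\frac1{12\delta}+\frac73 .
\]
The same argument applied to $-g$ gives the lower bound.
\end{proof}

Let $\Psi$ be the odd function of period one with
\[
 \Psi(t)=8t(1-2t),\qquad 0\le t\le\tfrac12 .
\]
It has a Lipschitz derivative, $|\Psi''|=32$ almost everywhere, and
$\Psi(k/4)=\sin(k\pi/2)$ for $k\in\Z$.

\begin{remark}[Sharpness of the curvature threshold]
The function $g(x)=\kappa N^2\Psi(x/N)/32$ has $|g''|=\kappa$ and oscillation
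$\kappa N^2/16$. For fixed $\kappa>8/3$, this exceeds $\Omega_N(1/2)$ by a
quantity of order $N^2$. The transport error then eventually has order $N^2$.
\end{remark}

\section{Generic attainment of the floor}\label{sec:generic}

Theorem~\ref{thm:floor} concerns the worst initial state. We now show that a
large smooth hump stops decaying almost as soon as it reaches the floor. The idea
is that a lower state would cross some transported profile four times, while the
initial hump crosses it at most twice.

A vector $z\in\R^N$ \emph{alternates} if there are indices
$i_1<i_2<i_3<i_4<i_1+N$ at which its entries are nonzero and alternate in sign.

\begin{lemma}[No new alternation]\label{lem:alt}
If $Fu-Fv$ alternates, then $u-v$ alternates.
\end{lemma}

\begin{proof}
Since $\rd$ is nondecreasing, for each $k$ there is $j_k\in\{i_k-1,i_k\}$ at
which $u-v$ has the same strict sign as $(Fu-Fv)_{i_k}$. Then
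$j_1\le j_2\le j_3\le j_4\le j_1+N$. Each inequality is strict, because the two
signs differ.
\end{proof}

Call $u\in\Z^N$ \emph{steep} if its increments $u_i-u_{i-1}$, read cyclically,
consist of a run of entries greater than $2N$, at most one arbitrary entry, a run
of entries less than $-2N$, and at most one arbitrary entry.

For example, $u_i=\rd(c+\alpha\cos(2\pi i/N+\varphi))$ is steep whenever
$\alpha\ge N^3$. Its increments are within $1$ of
\[
 -2\alpha\sin(\pi/N)\,\sin\bigl(2\pi(i-\tfrac12)/N+\varphi\bigr).
\]
At most one sampled angle is closer than $\pi/N$ to each zero of the last factor.
At the other angles this expression has absolute value at least
$2\alpha\sin^2(\pi/N)\ge8N$.

\begin{theorem}[Attainment of the floor and final shape]\label{thm:generic}
If $u$ is steep, then
\begin{equation}\label{eq:generic}
 \frac{N^2-4N-128}6<\omega(u)\le\frac{N^2+4}6 .
\end{equation}
Moreover, there are $c_*,\xi\in\R$ such that, for all $i$ and all large $n$,
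\begin{equation}\label{eq:shape}
 u_i^n=c_*+\frac{N^2}{12}\,\Psi\left(\frac{i-n/2-\xi}N\right)+O(N).
\end{equation}
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:floor}. If the lower bound fails,
then $\osc u^n\le(N^2-4N-128)/6$ for some $n$. Let $f$ be the $N$-periodic
piecewise linear function with $f(i-n/2)=u_i^n$.

The function $f(x)-f(x+N/2)$ is negated by a shift of $N/2$, so it has a zero
$x_0$. Put $x_k=x_0+kN/4$. Since $f(x_0)=f(x_2)$, there are real numbers $a,b,c$
with
\[
 f(x_k)=c+a\sin(k\pi/2)+b(-1)^k,\qquad k=0,1,2,3 .
\]
Here $2|a|=|f(x_1)-f(x_3)|\le\osc u^n$. Set
\[
 \delta=\frac2N,\qquad H=\frac83+\frac1{12\delta}=\frac83+\frac N{24}.
\]
Choose $\epsilon\in\{-1,1\}$ with $\epsilon b\ge0$, and define
\[
 g(x)=c+a\,\Psi\left(\frac{x-x_0}N\right)
 -\epsilon H\,\Psi\left(\frac{2(x-x_0)}N+\frac14\right).
\]
Then
\begin{equation}\label{eq:four}
 (f-g)(x_k)=(-1)^k(b+\epsilon H),\qquad |b+\epsilon H|\ge H .
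\end{equation}
Our assumption gives $|a|+4H\le(N^2-2N)/12$. Therefore
\[
 |g''|\le\frac{32(|a|+4H)}{N^2}\le\frac83(1-\delta).
\]

Put $v_i=\rd(g(i))$, and let $\tilde f$ be the piecewise linear function with
$\tilde f(i-n/2)=v_i^n$. Linear interpolation of $g$ at unit spacing has error at
most $\|g''\|_\infty/8\le1/3$. Theorem~\ref{thm:transport} therefore gives
$|\tilde f-g|<H$ everywhere. By \eqref{eq:four}, $f-\tilde f$ has strictly
alternating signs at $x_0,\ldots,x_3$. Each $x_k$ can be moved to an endpoint of
its linear piece without meeting a zero of $f-\tilde f$, and these moves preserve
the cyclic order. Thus $u^n-v^n$ alternates. By Lemma~\ref{lem:alt}, so does
$u-v$.

On the other hand, every point is within $N/2$ of a zero of $g'$. Hence
$|g'|\le4N/3$ and $|v_i-v_{i-1}|\le4N/3+1\le2N$. Since $u$ is steep, the
increments of $u-v$ change sign at most twice around the circle. The increments
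of an alternating vector change sign at least four times. This contradiction
proves \eqref{eq:generic}.

For \eqref{eq:shape}, let $W$ be the final wave profile. For bounded $N$ the
claim follows from the upper bound in \eqref{eq:generic}, so we may assume that
$W$ is nonconstant. Apply \eqref{eq:arc} to both arcs from the minimum to the
maximum. Their values of $k$ add up to $2N$, and \eqref{eq:generic} forces
$k=N+O(1)$ for each. On either arc, traversed from the minimum, the differences
between $\sigma_{\min\{j,k-j\}}$ and the actual slopes are nonnegative. Their sum
is at most $(k^2+4)/6-\omega(u)=O(N)$. The height above the minimum after $l$
edges is therefore
\[
 \sum_{j=1}^l\left(\frac23\min\{j,N-j\}+O(1)\right)+O(N)
 =\frac{N^2}{12}\left[1+\Psi\left(\frac l{2N}-\frac14\right)\right]+O(N).
\]
Since $\Psi(t-1/4)$ is even in $t$ and $u_i^n=W(2i-n)$ for large $n$, this is
\eqref{eq:shape}.
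\end{proof}

\begin{corollary}[Generic floating-point data]\label{cor:float}
Let $x\in\R^N$ satisfy $\sum_jx_je^{-2\pi\mathrm ij/N}\ne0$, and suppose that its
mean satisfies $2^e<|\bar x|<2^{e+1}$ for some $e\in\Z$. Round $x$ to $p$
significant bits and run the correctly rounded upwind scheme at $\lambda=1/2$,
with ties to even and no underflow or overflow. There is $p_0=p_0(x)$ such that,
for every $p\ge p_0$, the computed solution satisfies \eqref{eq:generic} and
\eqref{eq:shape} in units of $2^{e+1-p}$.
\end{corollary}

\begin{proof}
By symmetry assume $\bar x>0$. The matrix $A=(I+S)/2$ has eigenvalues
$e^{-\pi\mathrm ik/N}\cos(\pi k/N)$. Among the nonconstant modes, only $k=\pm1$
have the largest modulus $\rho=\cos(\pi/N)$. Hence, for some $\alpha>0$ and
$\varphi\in\R$,
\[
 (A^nx)_j=\bar x+\alpha\rho^n\cos\bigl(2\pi(j-n/2)/N+\varphi\bigr)+o(\rho^n)
 \qquad(n\to\infty).
\]
Arguing as in the example above, we can fix $n_0$ and $\theta>0$ with two
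properties. First, all entries of $A^{n_0}x$ lie in $(2^e,2^{e+1})$. Second, its
increments have the pattern required for steepness, with $\theta$ in place of
$2N$.

The computed values are bounded by $2\|x\|_\infty$, and $\|A\|_\infty=1$. At step
$n_0$ the computed state is therefore within $(n_0+1)2^{1-p}\|x\|_\infty$ of
$A^{n_0}x$. For large $p$ it lies in $(2^e,2^{e+1})$ and has the same pattern with
threshold $\theta/2>2N\cdot2^{e+1-p}$. In ulps it is a steep integer vector, and
from then on it evolves by $F$. Theorem~\ref{thm:generic} applies.
\end{proof}

The term of order $N$ in \eqref{eq:generic} cannot be removed. For even $N$, the
step with levels $1$ and $2$ satisfies the hypotheses of
Corollary~\ref{cor:float}. For large $p$, Corollary~\ref{cor:step} gives its final
oscillation as $N^2/6-N/3+O(1)$ ulps.

\section{Permanent coarse memory}\label{sec:memory}

As in \cite{PCD}, let $N=Pr$ with $P,r\ge2$, and let
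$(Ru)_K=r^{-1}\sum_{j=0}^{r-1}u_{Kr+j}$ be the parent averages. We evaluate $R$
exactly. Averaging over parents does not hide the final wave.

\begin{proposition}[Persistent coarse oscillation]\label{prop:coarse}
For every $u\in\Z^N$ and every parent $K$,
\[
 \limsup_{n\to\infty}(Ru^n)_K-\liminf_{n\to\infty}(Ru^n)_K
 \ge\omega(u)-\frac{2(r^2+2)}9 .
\]
If $u$ is steep, the right side is at least $N^2/9-O(N)$.
\end{proposition}

\begin{proof}
We may assume that the final profile $W$ is nonconstant. Let $\{y_*-1,y_*\}$ be a
flat edge at its maximum $M$. Lemma~\ref{lem:words}(b) gives
$W(y_*+t)\ge M-\Pi(t)$ for all $t\in\Z$. At infinitely many times, parent $K$
samples the offsets $t=-(r-1),-(r-3),\ldots,r-1$. These have mean zero and mean
square $(r^2-1)/3$, so by \eqref{eq:parabola} the parent average is at least
$M-(r^2+2)/9$. The minimum is treated in the same way. The last claim follows
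from \eqref{eq:generic} and $r\le N/2$.
\end{proof}

Let $b(P,r)$ be the least $b$ for which there is a map $\mathcal M$ from
persistent states to $\{0,1\}^b$ such that $(Ru,\mathcal M(u))$ determines
$(Ru^n)_{n\ge0}$. No regularity is required of $\mathcal M$. Every persistent
state occurs at arbitrarily late times, so no waiting period reduces this
requirement. The corresponding number for $\lambda<1/2$ is zero, by
Theorem~\ref{thm:linear}.

\begin{theorem}[Permanent memory in bits]\label{thm:bits}
Let $\beta=2.130\ldots$ be the real root of $\beta^3=\beta^2+\beta+3$, and put
$\gamma=2\log_2\beta=2.182\ldots$. Modulo even constants, the number of
persistent states is $2^{\gamma N+O(\log N)}$. Moreover,
\[
 \gamma(P-1)r-O(P\log N)\le b(P,r)\le\gamma Pr+O(\log N).
\]
\end{theorem}

\begin{proof}
Among the words of length $m$ that begin with $0$, let $e_m$ end with an even
letter and $o_m$ with an odd letter. Then $e_0=o_0=o_1=0$, $e_1=1$, and
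\[
 e_m=e_{m-1}+2o_{m-1},\qquad o_m=o_{m-2}+2e_{m-2}\qquad(m\ge2).
\]
Hence $w_m=e_m+o_m$ has generating function $z(1+z^2)/(1-z-z^2-3z^3)$. It begins
$1,1,3$ and satisfies $w_m=w_{m-1}+w_{m-2}+3w_{m-3}$ for $m\ge4$. By induction,
$w_m$ lies between two positive constant multiples of $\beta^m$.

Modulo even constants, a nonconstant periodic wave profile is determined by the
position of a flat edge and the word that starts there. There are therefore at
most $2Nw_{2N}+2$ classes of persistent states.

For the reverse bound put $m=\lfloor N/2\rfloor$. A word counted by $w_m$ has last
letter in $[-m,m]$ and rise in $[-m^2,m^2]$. Some set $\mathcal C$ of at least
$w_m/((2m+1)(2m^2+1))$ such words has a common last letter and a common rise.
Choose four words from $\mathcal C$. Concatenate the first, the reversal of the
second, the negative of the third, the reversed negative of the fourth, and
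$2N-4m$ zeros. The result is a word of length $2N$ and rise zero that begins and
ends with $0$. This gives $|\mathcal C|^4$ distinct periodic wave profiles with
$W(0)=0$, and proves the count.

The index of the class of $u$, together with $Ru$, determines $u$. This proves
the upper bound on $b(P,r)$.

For the lower bound, let persistent states $u$ and $v$ have the same coarse
history. Since $F^{2k}=S^k$ on persistent states, $RS^k(u-v)=0$ for all $k$. Every
sum of $r$ consecutive entries of $u-v$ vanishes. Thus $v$ is determined by $u$
and the increments $v_1-v_0,\ldots,v_{r-1}-v_{r-2}$.

Unless $v$ is constant, these increments are determined by a word of length at
most $2r$ that starts at $y=-1$ or $y=0$. Its first letter lies in $[-N,N]$, by
Lemma~\ref{lem:words}(b). There are at most $w_{m+1}$ words of length $m$ with a
given first letter: prepend a fixed even letter at distance at most one, and
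subtract it from every letter. Hence $O(N\beta^{2r})$ persistent states share any
one history.

Now restrict to the states with $\min_iu_i\in\{0,1\}$, one from each class. They
have at least $2^{\gamma(N-r)-O(\log N)}$ distinct histories. By
Theorem~\ref{thm:floor}, $Ru$ takes at most $N^{3P}$ values on them. Therefore
$2^{b(P,r)}N^{3P}\ge2^{\gamma(N-r)-O(\log N)}$.
\end{proof}

\section{Explicit examples}\label{sec:examples}

The values below follow from the formulas above or are quoted from \cite{PCD}. No
new simulations are reported.

\subsection{Example 1: an extremal wave}

For $N=6$, the construction in Theorem~\ref{thm:floor} gives
\[
 (0,1,4,6,5,2)\longmapsto(1,0,2,5,6,4)\longmapsto(2,0,1,4,6,5),
\]
with oscillation $\Omega_6(1/2)=6$. Eight of the twelve averages are ties. The
four low ties are rounded down and the four high ties are rounded up.

\subsection{Example 2: a step in standard formats}

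Take $N$ even, $\lambda=1/2$, and the value $2$ on one half of the grid and $1$ on
the other. Corollary~\ref{cor:step} applies with $c=3\cdot2^{p-2}$ and
$\alpha=2^{p-2}$, and gives the following exact values.

\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Format & Grid & Final maximum minus minimum\\
\midrule
binary64 & $N=64$ & $660\cdot2^{-52}$\\
binary32 & $N=1024$ & $174420\cdot2^{-23}\approx0.021$\\
binary32 & $N\ge7096$ & $1$\\
binary16 & $N\ge80$ & $1$\\
\bottomrule
\end{tabular}
\end{center}

In the last two rows the step keeps its full height forever.

\subsection{Example 3: the reported plateau}

The step experiment of \cite{PCD} uses $N=64$ and the levels $0$ and $1$. At
$\lambda=1/2$ it reports a total variation of $1.048\times10^{-13}$ after
$60{,}000$ steps, although $\rho_N^{60000}<10^{-31}$. Its mean $1/2$ separates two
binades, with spacings $2^{-54}$ and $2^{-53}$, so our theorems do not cover that
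run. The extremal wave for $N=64$ has total variation $2\cdot682$ ulps. This is
$7.6\times10^{-14}$ for the smaller spacing and $1.5\times10^{-13}$ for the larger.
The reported value lies between the two, which is consistent with a wave that
straddles the binade boundary.

\section{Discussion}\label{sec:discussion}

A rounding error of at most half an ulp per cell gives $\eta=\sqrt N/2$ in
\eqref{eq:pcd}. At $\lambda=1/2$, the resulting bound on the root-mean-square
deviation from the mean is asymptotic to $N^2/\pi^2\approx0.101N^2$ ulps. The wave
\eqref{eq:shape} has root-mean-square deviation asymptotic to
$\sqrt{8/15}\,N^2/12\approx0.061N^2$ ulps. For large $N$, the bound of \cite{PCD}
is therefore within a factor $1.7$ of what steep data produce.

The mechanism is a correlation between the rounding error and the curvature. On a
wave profile, a tie is rounded down at each strictly convex site and up at each
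strictly concave site. The parity rule permits such ties at two sites out of
three. This density gives the curvature threshold $8/3$ and the constant $1/6$.

\subsection{Limitations and future work}

The results concern one linear scheme on a one-dimensional periodic grid. The
exact floor assumes equal spacing, and Corollary~\ref{cor:float} excludes means
equal to zero or to a signed power of two. Its precision threshold depends on the
datum. For $\lambda\ne1/2$ we have treated the correctly rounded update and the
increment form of Remark~\ref{rem:fma}. We have not treated the implementation that
rounds the two products $(1-\lambda)u_i$ and $\lambda u_{i-1}$ separately. The bit
bounds concern exact parent averages, and their leading terms differ by $\gamma r$.
Natural next problems are the exact floor at a binade boundary and the
classification of wider monotone stencils that have a quadratic floor.

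\section{Conclusions}\label{sec:conclusions}

For correctly rounded upwind advection on equally spaced numbers, the quadratic
perturbation floor can be improved to a linear one at every fixed Courant number
except $1/2$. At $1/2$, with ties to even, the floor is exactly
$2\lfloor(N^2+4)/12\rfloor$ ulps, and generic data in sufficiently high precision
attain it to leading order. The surviving states travel at the exact advection
speed, and exact prediction of their parent averages needs memory at all later
times.

\end{document}
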